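\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsmath,amsthm,bm}

\newcommand{\Es}{{\rm E}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ST}{S_{\rm T}}
\newcommand{\SLR}{S_{\rm LR}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Exact chi-squared bounds for the gradient statistic\\ in inverse normal regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartlett-type corrections describe the null distribution of the gradient statistic in generalized linear models up to an asymptotically negligible error. We ask whether there is a non-normal model in which the statistic is controlled by its chi-squared limit with no error term, whatever the model matrix. Among gamma and inverse normal models with arbitrary links there is exactly one, the inverse normal model with reciprocal link. In this model the exponential moments of the gradient statistic never exceed those of $\chi^2_p$, where $p$ is the number of regression parameters. The bound holds for every sample size, model matrix and parameter value, and it is sharp. It comes from a joint inequality with the deviance, which also covers unknown precision. Equality holds only for one-way layouts, and this gives a converse to Tweedie's analysis of reciprocals. We also obtain a formula for the exact Bartlett factor under a simple hypothesis. The factor is at most one, and it equals one precisely when its asymptotic version does.
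\end{abstract}

\section{Introduction}\label{sec:intro}

Hypotheses in generalized linear models (GLMs) are usually tested by referring the likelihood ratio (LR), Wald or score statistic, or the gradient statistic of \citet{Terrell2002}, to a $\chi^2$ distribution. In small samples the approximation can be refined. \citet{Cordeiro1983} obtained the Bartlett correction of the LR statistic in GLMs, and \citet{CFP1993} obtained the Bartlett-type correction of the score statistic. \citet{VFL2014} did the same for the gradient statistic, starting from the general expansion of \citet{VFL2013}.

\citet{VFL2014} make two remarks that motivate this paper. They say that such corrections always move the statistic the right way, and they note that their coefficients do not reveal which features of the model make a correction necessary. An expansion cannot settle either point at a given sample size, because its remainder depends on the model matrix and on the unknown parameters. We therefore ask the following question. \emph{Is there a non-normal GLM in which the gradient statistic lies on a known side of its $\chi^2$ limit for every sample size and every model matrix?} Their formulas suggest where to look. Two of their three coefficients vanish identically for the inverse normal (inverse Gaussian) model with reciprocal link.

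The exact theory of that model has been confined to special designs. \citet{Tweedie1957} found an analogue of the analysis of variance for nested classifications, known as the analysis of reciprocals. Exact results are also available for regression through the origin; see \citet{FolksChhikara1978}. For crossed factors and multiple regression, \citet{FriesBhattacharyya1983} and \citet{Whitmore1983} used closed-form estimators, but inference rests on large-sample theory or on the bootstrap \citep{BabuChaubey1996}. We know of no exact comparison with $\chi^2$ for a general model matrix.

Finite-sample bounds for LR statistics are known in other settings. \citet{Spokoiny2012} gives general bounds that contain remainder terms. For the multinomial distribution, \citet{Agrawal2020} bounds the moment generating function by that of a $\chi^2$ variable with twice the asymptotic degrees of freedom, and observes that the bound fails with the asymptotic number. \citet{CPZ2026} obtain bounds for logistic regression, which in general carry a logarithmic factor. \citet{Harremoes2016} compares the signed LR statistic with the normal distribution in several one-parameter families, including the inverse normal, without covariates.

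We show that in inverse normal regression with reciprocal link the $\chi^2_p$ moment generating function is itself an upper bound, with no extra constant and no condition on the covariates. The normal-theory Chernoff bounds for the upper tails of the $\chi^2$ and $F$ statistics thus hold unchanged. No other link has this property, and no gamma model has it. We also find all designs that give equality, and we compute the exact Bartlett factor. The comparison concerns exponential moments and means; stochastic ordering is not claimed.

Section \ref{sec:model} introduces the model and the statistics. Section \ref{sec:bounds} presents the main inequality and the classification of links. The exact Bartlett correction is given in Section \ref{sec:bartlett}, and the precision parameter is treated in Section \ref{sec:phi}. Section \ref{sec:example} works out an example, and Section \ref{sec:discussion} concludes. All proofs are in the Appendix.

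\section{The model and the test statistics}\label{sec:model}

Let $y_1,\ldots,y_n$ be independent, with densities
\begin{equation}\label{dens}
\Bigl(\frac{\phi}{2\pi y_l^3}\Bigr)^{1/2}\exp\Bigl\{-\frac{\phi(\eta_ly_l-1)^2}{2y_l}\Bigr\},\qquad y_l>0,
\end{equation}
where $\eta_l>0$ and $\phi>0$ is the precision. We use the following moments \citep{Tweedie1957}: $\Es(y_l)=\mu_l=1/\eta_l$, ${\rm var}(y_l)=\mu_l^3/\phi$ and $\Es(1/y_l)=\eta_l+1/\phi$. For each positive integer $j$, $\Es\{(\mu_l/y_l)^j\}$ is a polynomial in $\mu_l/\phi$, equal to $1+3\mu_l/\phi+3\mu_l^2/\phi^2$ when $j=2$. The systematic component is
\begin{equation}\label{syst}
\bm\eta=\bm o+\bm X\bm\beta .
\end{equation}
Here $\bm o$ is a known offset, usually zero, and $\bm X$ is any $n\times p$ matrix of rank $p<n$. Its rows are $\bm x_l^\top$ and its column space is $\mathcal L$. Throughout, $\bm\beta$ and $\bm\eta$ denote true values. Products, ratios and powers of $n$-vectors are taken elementwise.

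For $\bm y\in(0,\infty)^n$ and $\bm\xi\in\mathbb R^n$, define
\[
Q(\bm y,\bm\xi)=\sum_{l}\frac{(\xi_ly_l-1)^2}{y_l},\quad
\bm J(\bm y)=\sum_l y_l\bm x_l\bm x_l^\top,\quad
\bm U(\bm y)=\sum_l(1-\eta_ly_l)\bm x_l .
\]
Since $Q(\bm y,\bm\eta+\bm X\bm\gamma)=Q(\bm y,\bm\eta)-2\bm\gamma^\top\bm U+\bm\gamma^\top\bm J\bm\gamma$, the log-likelihood is quadratic in the regression parameters. Its maximizer over $\mathbb R^p$ is $\widehat{\bm\beta}=\bm\beta+\bm J^{-1}\bm U$. Writing $\|\bm\gamma\|_J^2=\bm\gamma^\top\bm J\bm\gamma$, we have $Q(\bm y,\bm\eta)=R+D$, where
\[
R=\|\widehat{\bm\beta}-\bm\beta\|_J^2=\bm U^\top\bm J^{-1}\bm U,\qquad
D=D(\bm y)=\min_{\bm\gamma}Q(\bm y,\bm\eta+\bm X\bm\gamma).
\]
The quantity $D$ is the deviance, and $\widehat\phi=n/D$. It is classical that $\phi(R+D)\sim\chi_n^2$. The difficulty is to know how this total is shared between $R$ and $D$, because the weights in $\bm J$ are the responses themselves.

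Partition $\bm\beta=(\bm\beta_1^\top,\bm\beta_2^\top)^\top$ and $\bm X=[\bm X_1\ \bm X_2]$, with $\bm\beta_1$ of dimension $q$, and consider $\mathcal H_0:\bm\beta_1=\bm\beta_{10}$. Let $\widetilde{\bm\beta}$ be the restricted estimate and put $R_0=\|\widehat{\bm\beta}-\widetilde{\bm\beta}\|_J^2$. The gradient statistic is the inner product of $\widehat{\bm\beta}-\widetilde{\bm\beta}$ with the score at the restricted estimates. Thus $\ST=\SLR=\phi R_0$ when $\phi$ is known. When $\phi$ is unknown,
\[
\ST=\frac{nR_0}{R_0+D},\qquad \SLR=-n\log\Bigl(1-\frac{\ST}{n}\Bigr).
\]
The point $\widetilde{\bm\beta}$ is the point of the null set closest to $\widehat{\bm\beta}$. Hence $R_0\le R$ under $\mathcal H_0$, with equality when $q=p$.

Some fitted values of $\eta_l$ may be negative, and for this reason $\widehat{\bm\beta}$ is often called a pseudo maximum likelihood estimate. Parts (a) and (b) of Corollary \ref{cor:tests}, and Corollary \ref{cor:phi}, remain true if the fitted values are constrained to be nonnegative; see Appendix \ref{app:cor}.

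We call the model a \emph{one-way layout} if there are disjoint nonempty sets $G_1,\ldots,G_p\subset\{1,\ldots,n\}$ such that $\mathcal L$ is spanned by $\bm\eta\bm 1_{G_1},\ldots,\bm\eta\bm 1_{G_p}$, where $\bm 1_G$ is the indicator vector of $G$. In words, the means in each group are known up to one free factor. The property does not depend on $\bm\beta$. When $\bm o=\bm 0$, it says that the rows of $\bm X$ lie on $p$ lines through the origin.

\section{Exact bounds for the gradient statistic}\label{sec:bounds}

Our main result compares $(\phi R,\phi D)$ with the pair of independent $\chi^2$ variables that arises in the normal linear model.

\begin{theorem}\label{thm:main}
In model \eqref{dens}--\eqref{syst}, for all $n$, $\bm X$, $\bm\beta$, $\phi$ and all real $\tau\le t<1$,
\begin{equation}\label{main}
\Es\exp\Bigl\{\frac{\phi}{2}(tR+\tau D)\Bigr\}\le(1-t)^{-p/2}(1-\tau)^{-(n-p)/2}.
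\end{equation}
If the model is not a one-way layout, the inequality is strict whenever $\tau<t$. If it is a one-way layout, then $\phi R$ and $\phi D$ are independent $\chi^2_p$ and $\chi^2_{n-p}$ variables.
\end{theorem}

The last assertion is essentially the classical analysis of reciprocals. The strict inequality shows that this theory cannot be extended: in any other design $\phi R$ is not $\chi_p^2$ and $\phi D$ is not $\chi^2_{n-p}$, at any parameter value. The consequences for testing are as follows.

\begin{corollary}\label{cor:tests}
Suppose that $\mathcal H_0$ holds, with $1\le q\le p$.
\begin{enumerate}
\item[\rm(a)] If $\phi$ is known, then
\begin{equation}\label{mgf}
\Es(\e^{t\ST/2})\le(1-t)^{-p/2},\qquad 0\le t<1,
\end{equation}
and $\Pr(\ST\ge s)\le(s/p)^{p/2}\e^{-(s-p)/2}$ for $s\ge p$. In particular,
\begin{equation}\label{tail}
\Pr(\ST\ge p+2\sqrt{px}+2x)\le\e^{-x},\qquad x\ge0 .
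\end{equation}
\item[\rm(b)] If $\phi$ is unknown, then
\[
\Pr(\ST\ge s)\le\Bigl(\frac sp\Bigr)^{p/2}\Bigl(\frac{n-s}{n-p}\Bigr)^{(n-p)/2},\qquad p\le s<n .
\]
\item[\rm(c)] For all $n>p\ge q\ge1$ there are a model matrix and a hypothesis for which the statistic in {\rm(a)} converges in distribution to $\chi_p^2$ as $\phi\to0$. Hence \eqref{mgf} is the best bound that depends only on $n$, $p$, $q$ and $t$.
\end{enumerate}
\end{corollary}

Taking $q=p$ in (a) or (b) gives explicit confidence ellipsoids for $\bm\beta$. Their coverage is guaranteed even when $p=n-1$, when leverages are close to one, or when the responses are very skewed. They are larger than the usual asymptotic ellipsoids, by the same amount as Chernoff ellipsoids are in the normal model. Part (c) explains why $p$ appears in place of $q$. When the dispersion is large, the statistic for a single restriction can absorb the degrees of freedom of all the nuisance parameters.

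We next consider the three families treated by \citet{VFL2014}, with a general link $d(\mu_l)=\bm x_l^\top\bm\beta$.

\begin{theorem}\label{thm:class}
Let the responses be normal, gamma or inverse normal with known $\phi$. Let the link $d$ be twice continuously differentiable on the mean space, with $d'\ne0$. Let $\ST$ be the gradient statistic for the true simple hypothesis on $\bm\beta$. Suppose that, in the model with only an intercept,
\[
\sup_n\Es(\e^{t\ST/2})<\infty\quad\text{for every mean and every }t\in(0,1).
\]
Then, up to an affine transformation of $d$, the model is either normal with identity link or inverse normal with reciprocal link. Conversely, in these two models \eqref{mgf} holds for all $n$, $\bm X$ and $\bm\beta$.
\end{theorem}

There is thus no intermediate case. Either the $\chi^2_p$ bound holds for every design, or some exponential moment is unbounded already for identically distributed observations.

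\section{The exact Bartlett correction}\label{sec:bartlett}

Let $\bm W=\diag\{\mu_1,\ldots,\mu_n\}$ and $\bm H=((h_{lm}))=\bm W^{1/2}\bm X(\bm X^\top\bm W\bm X)^{-1}\bm X^\top\bm W^{1/2}$, and define
\[
\epsilon(\bm X)=2\sum_l\mu_lh_{ll}^2-\sum_{l,m}(\mu_l\mu_m)^{1/2}\bigl(h_{ll}h_{lm}h_{mm}+h_{lm}^3\bigr).
\]
In the notation of \citet[Section 3]{VFL2014}, our model has $\bm F+2\bm G=\bm T=\bm E=\bm 0$, $\bm F+\bm G=-\bm W^2$ and $\bm D=2\bm W^3$. For known $\phi$ their coefficients become
\[
A_{\rm T1}=-12\phi^{-1}\{\epsilon(\bm X)-\epsilon(\bm X_2)\},\qquad A_{\rm T2}=A_{\rm T3}=0,
\]
where $\epsilon(\bm X_2)=0$ if $q=p$. Their correction is then a rescaling, based on the approximation $\Es(\ST)\approx q+A_{\rm T1}/12$. For a simple hypothesis the exact Bartlett factor is $\Es(\ST)/p=1-\delta/p$, where
\[
\delta=p-\Es(\phi R)=\Es(\phi D)-(n-p).
\]

\begin{theorem}\label{thm:bartlett}
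Given $\bm y$, let $\bm a$ and $\bm c$ be independent $N_p(\bm 0,\phi^{-1}\bm J^{-1})$ vectors, and put $r_l=\{\eta_l^2+(\bm x_l^\top\bm a)^2+(\bm x_l^\top\bm c)^2\}^{1/2}$. Then
\begin{equation}\label{delta}
\delta=\phi\,\Es\min_{\bm\gamma\in\mathbb R^p}\sum_l\frac{(r_l-\eta_l-\bm x_l^\top\bm\gamma)^2}{r_l}.
\end{equation}
Let $\kappa=\max_l\mu_l/\phi$ be the largest squared coefficient of variation. Then:
\begin{enumerate}
\item[\rm(a)] $0\le\delta\le2p\kappa$;
\item[\rm(b)] $\phi\delta\le2(1+3\kappa+3\kappa^2)\sum_l\mu_lh_{ll}^2$, and $\phi\delta\to\epsilon(\bm X)$ as $\phi\to\infty$;
\item[\rm(c)] $\delta=\epsilon(\bm X)=0$ for a one-way layout, and both are strictly positive otherwise.
\end{enumerate}
\end{theorem}

Formula \eqref{delta} identifies the structural source of the correction. It is the expected lack of fit of the linear model to the vector $\bm r$. To first order, it measures how far the vectors $\bm z^2/\bm\eta$, with $\bm z\in\mathcal L$, fall outside $\mathcal L$. Replicating the design $m$ times has the same effect on $\phi R$ as multiplying $\phi$ by $m$, so the limit in (b) is also a large-sample limit.

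For the mean, $p$ can be replaced by $q$ under the most common composite hypotheses. The null model has the form \eqref{syst}, with offset $\bm o+\bm X_1\bm\beta_{10}$ and model matrix $\bm X_2$.

\begin{corollary}\label{cor:mean}
Suppose that $q=p$ or that the null model is a one-way layout. Under $\mathcal H_0$, $\Es(\ST)=q-\delta\le q$ if $\phi$ is known, and $\Es(\ST)\le nq/(n-p+q)$ if $\phi$ is unknown. In each case equality holds if and only if the full model is a one-way layout.
\end{corollary}

The upper bounds are the exact means in the normal linear model. The corollary covers the overall test of regression, the test for covariates given one factor, and the test for one of two crossed factors. In these problems, with $\phi$ known, $A_{\rm T1}$ and $\Es(\ST)-q$ have the same sign and vanish together. The correction of \citet{VFL2014} therefore has the right direction at every sample size.

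\section{Inference on the precision parameter}\label{sec:phi}

The corrections given by \citet[Section 4]{VFL2014} for tests on $\phi$ involve $\bm X$ only through its rank. By Theorem \ref{thm:main}, the exact distribution of $\widehat\phi=n/D$ depends on more than the rank. The rank does, however, determine a sharp bound on the Laplace transform of $\phi D$, whatever the nuisance parameter $\bm\beta$.

\begin{corollary}\label{cor:phi}
Let $k=n-p$. For $\lambda\ge0$ and $0<s\le k$,
\[
\Es(\e^{-\lambda\phi D/2})\le(1+\lambda)^{-k/2},\qquad \Pr(\phi D\le s)\le(s/k)^{k/2}\e^{-(s-k)/2}.
\]
If $k>2$, then $\Es(\widehat\phi)\le n\phi/(k-2)$. If $s_\alpha$ is the lower $\alpha$ quantile of $\chi_k^2$, with $0<\alpha<1$ fixed, then
\[
\sup_{\bm X,\bm\beta,\phi}\Pr(\phi D\le s_\alpha)\to\alpha\qquad\text{as }p/n\to0 .
\]
\end{corollary}

Thus the usual deviance test of $\phi=\phi_0$ against $\phi>\phi_0$ has asymptotic size $\alpha$ uniformly over all designs, under the single condition $p=o(n)$.

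\section{An illustration}\label{sec:example}

Consider the additive $2\times2$ layout with one observation per cell and all means equal to $\mu$, so that $n=4$ and $p=3$. Here $\delta$ can be found directly, which checks the general results. Put $\theta=\phi/\mu$ and $z_l=\phi/y_l$. Then
\[
\phi D=\frac{(z_1-z_2-z_3+z_4)^2}{z_1+z_2+z_3+z_4},\qquad
\Es(\e^{-\lambda z_l})=w^{-1}\e^{-\theta(w-1)},\quad w=(1+2\lambda)^{1/2}.
\]
After tilting by $\e^{-\lambda z_l}$, the $z_l$ are independent and identically distributed, with variance $\theta w^{-3}+2w^{-4}$. Writing $1/\sum z_l=\int_0^\infty\exp(-\lambda\sum z_l)\dd\lambda$, we obtain
\[
\Es(\phi D)=\int_1^\infty(4\theta w^{-6}+8w^{-7})\e^{-4\theta(w-1)}\dd w
=1+2\int_1^\infty w^{-7}\e^{-4\theta(w-1)}\dd w,
\]
where the second step is an integration by parts. The last term is $\delta$. It is positive, tends to $1/3$ as $\theta\to0$, and is asymptotic to $1/(2\theta)$ as $\theta\to\infty$. This agrees with $\epsilon(\bm X)=\mu(9/2-9/4-7/4)=\mu/2$. Table \ref{tab} shows that the asymptotic factor has the right direction but can overshoot considerably when the dispersion is large.

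\begin{table}[!htp]
\centering
\caption{Bartlett factors for a simple hypothesis; additive $2\times2$ layout.}\label{tab}
\begin{tabular}{lccccc}\hline
$\phi/\mu$ & 0.25 & 0.5 & 1 & 5 & 25\\\hline
Exact, $1-\delta/3$ & 0.907 & 0.919 & 0.936 & 0.975 & 0.994\\
Asymptotic, $1-\mu/(6\phi)$ & 0.333 & 0.667 & 0.833 & 0.967 & 0.993\\\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The exact $\chi^2$ theory shared by the normal and inverse normal distributions stops at one-way layouts. We have shown that it continues as an inequality for every design, provided the link is the reciprocal. This gives tests and confidence regions with guaranteed level, and it determines the sign of the exact Bartlett correction.

Two questions are not answered here. The first is whether $\phi R$ is stochastically smaller than $\chi_p^2$, and $\phi D$ stochastically larger than $\chi^2_{n-p}$. This would justify the ordinary $\chi^2$ quantiles in place of Chernoff critical values. For $n-p=1$ and $\phi\to0$, the statement about $D$ reduces to the inequality for quadratic forms formulated by \citet[Conjecture 3.8]{DrtonXiao2016}. The second question is whether $p$ can be replaced by $q$ in \eqref{mgf} when the null model is a one-way layout. Corollary \ref{cor:mean} proves this only for the mean.

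\appendix
\section{Appendix: derivations}

\subsection{Three lemmas}

A Gaussian integral turns $\exp(\bm U^\top\bm J^{-1}\bm U/2)$ into a mixture of exponentials that are linear in $\bm y$, at the cost of a factor $(\det\bm J)^{1/2}$. This is the standard method of mixtures \citep[see][]{dlPLS2009}. We use a second Gaussian integral to raise the factor to $\det\bm J$, a polynomial under which the mean deviance can be computed exactly. That computation uses the fact that expectation commutes with the determinant for independent rank-one terms; see \citet{DLM2020}. Weighting by a determinant to obtain exact least squares identities is the idea behind volume sampling \citep{DW2018}.

Let $\nu(\dd\bm y)=\prod_l(2\pi y_l^3)^{-1/2}\dd y_l$ on $(0,\infty)^n$. For $\bm r\in(0,\infty)^n$ and $v>0$, let $P_{\bm r,v}$ have density $v^{n/2}\exp\{-vQ(\bm y,\bm r)/2\}$ with respect to $\nu$. Under $P_{\bm r,v}$ the $y_l$ are independent inverse normal variables with means $1/r_l$ and precision $v$. The vector $\bm r$ need not satisfy \eqref{syst}. The functions $\bm J$, $\bm U$ and $D$ keep their definitions, so that
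\begin{equation}\label{Dr}
D(\bm r^{-1})=\min_{\bm\gamma}\sum_l\frac{(r_l-\eta_l-\bm x_l^\top\bm\gamma)^2}{r_l}\ge0,
\end{equation}
with equality if and only if $\bm r-\bm\eta\in\mathcal L$.

\begin{lemma}\label{lem:det}
Under $P_{\bm r,v}$, $\Es\det\bm J(\bm y)=\det\bm J(\bm r^{-1})$. Let $\Es^*$ denote expectation under $P_{\bm r,v}$ reweighted by $\det\bm J(\bm y)/\det\bm J(\bm r^{-1})$. There are numbers $\omega_l=\omega_l(\bm r)\in[0,1]$, with $\sum_l\omega_l=p$, such that
\begin{equation}\label{moments}
\Es^*(1/y_l)=r_l+\frac{1-\omega_l}{v},\qquad \Es^*(y_l)=\frac1{r_l}+\frac{\omega_l}{vr_l^2}.
\end{equation}
Moreover,
\begin{equation}\label{ED}
\Es^*(D)=\frac{n-p}{v}+D(\bm r^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det\bm J(\bm y)=\sum_B(\det\bm X_B)^2\prod_{l\in B}y_l$. The sum is over sets $B$ of $p$ rows, and $\bm X_B$ is the corresponding submatrix. Independence gives the first claim.

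The same expansion shows that the reweighted law is a mixture. A set $B$ is drawn with probability proportional to $(\det\bm X_B)^2\prod_{l\in B}r_l^{-1}$. Given $B$, the $y_l$ are independent, and the density of $y_l$ is multiplied by $r_ly_l$ for $l\in B$. For $l\in B$, the means of $1/y_l$ and $y_l$ are $r_l$ and $r_l^{-1}+(vr_l^2)^{-1}$. For $l\notin B$, they are $r_l+v^{-1}$ and $r_l^{-1}$. This proves \eqref{moments}, with $\omega_l=\Pr(l\in B)$.

Now write $D(\bm y)=\sum_l1/y_l+N(\bm y)$, where $N=\sum_l(\eta_l^2y_l-2\eta_l)-\bm U^\top\bm J^{-1}\bm U$. By the Schur complement formula,
\[
N\det\bm J=\det\begin{bmatrix}\bm J&\bm U\\ \bm U^\top&\sum_l(\eta_l^2y_l-2\eta_l)\end{bmatrix}.
\]
This matrix is a constant matrix plus $\sum_ly_l\bar{\bm x}_l\bar{\bm x}_l^\top$, where $\bar{\bm x}_l=(\bm x_l^\top,-\eta_l)^\top$. Each $y_l$ multiplies a matrix of rank one, so the determinant is affine in each $y_l$ separately. Its expectation under $P_{\bm r,v}$ is therefore its value at $\bm y=\bm r^{-1}$, and hence $\Es^*(N)=N(\bm r^{-1})$. Adding $\sum_l\Es^*(1/y_l)=\sum_lr_l+(n-p)/v$ gives \eqref{ED}.
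\end{proof}

For $0\le\rho<1$ and $\bm a,\bm c\in\mathbb R^p$, define $\bm r=\bm r(\bm a,\bm c)$ by
\begin{equation}\label{r}
r_l=\bigl\{\eta_l^2+2\rho\eta_l\bm x_l^\top\bm a+(\bm x_l^\top\bm a)^2+(\bm x_l^\top\bm c)^2\bigr\}^{1/2}.
\end{equation}
The expression in braces is at least $(1-\rho^2)\eta_l^2>0$.

\begin{lemma}\label{lem:mix}
Let $0<u\le v$ and $\rho=(1-u/v)^{1/2}$. For every $\bm y$,
\[
\e^{-(uR+vD)/2}=\iint\det\bm J(\bm y)\,\e^{-vQ(\bm y,\bm r)/2}\,\psi(\bm a,\bm c)\,\dd\bm a\,\dd\bm c,
\]
where $\psi(\bm a,\bm c)=\{v/(2\pi)\}^p\exp\{-v\sum_l(r_l-\eta_l-\rho\bm x_l^\top\bm a)\}$ is positive and free of $\bm y$.
\end{lemma}

\begin{proof}
We have $uR+vD=vQ(\bm y,\bm\eta)-v\rho^2R$. Two Gaussian integrals give
\[
\e^{v\rho^2R/2}=\Bigl(\frac v{2\pi}\Bigr)^p\det\bm J\iint
\exp\Bigl\{-\frac v2\bigl(\bm a^\top\bm J\bm a-2\rho\bm a^\top\bm U+\bm c^\top\bm J\bm c\bigr)\Bigr\}\dd\bm a\,\dd\bm c .
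\]
Collecting the coefficients of each $y_l$, we find
\begin{equation}\label{collect}
Q(\bm y,\bm\eta)+\bm a^\top\bm J\bm a-2\rho\bm a^\top\bm U+\bm c^\top\bm J\bm c
=Q(\bm y,\bm r)+2\sum_l(r_l-\eta_l-\rho\bm x_l^\top\bm a),
\end{equation}
and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:oneway}
Fix $\rho\in[0,1)$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] the model is a one-way layout;
\item[\rm(ii)] $\bm r(\bm a,\bm c)-\bm\eta\in\mathcal L$ for all $\bm a$ and $\bm c$;
\item[\rm(iii)] $\bm z^2/\bm\eta\in\mathcal L$ for all $\bm z\in\mathcal L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under (i), $r_l/\eta_l$ is constant on each $G_j$ and equals one outside their union. This gives (ii).

Under (ii), take $\bm z=\bm X\bm c$. Then $s^{-2}\{\bm r(\bm 0,s\bm c)-\bm\eta\}$ lies in $\mathcal L$ and tends to $\bm z^2/(2\bm\eta)$ as $s\to0$. This gives (iii).

Under (iii), the $p$-dimensional space $\mathcal A=\{\bm z/\bm\eta:\bm z\in\mathcal L\}$ is closed under squares, and hence under products. Discard the coordinates on which all of $\mathcal A$ vanishes, and put two of the others in the same class when every element of $\mathcal A$ agrees on them. A generic element of $\mathcal A$ takes distinct nonzero values on distinct classes. Suitable polynomials in this element, without constant term, are the indicators of the classes. These indicators therefore form a basis of $\mathcal A$, which is (i).
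\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $k=n-p$ and $M(u,v)=\int\e^{-(uR+vD)/2}\dd\nu$. Since $R+D=Q(\bm y,\bm\eta)$, we have $M(u,u)=u^{-n/2}$. As $R$ and $D$ are nonnegative, $M$ is finite on $(0,\infty)^2$, and it can be differentiated there under the integral sign.

Let $v\ge u>0$. Lemma \ref{lem:mix}, Tonelli's theorem and Lemma \ref{lem:det} give
\begin{align*}
M(u,v)&=v^{-n/2}\iint\det\bm J(\bm r^{-1})\,\psi\,\dd\bm a\,\dd\bm c,\\
-2\frac{\partial M}{\partial v}(u,v)&=v^{-n/2}\iint\det\bm J(\bm r^{-1})\Bigl\{\frac kv+D(\bm r^{-1})\Bigr\}\psi\,\dd\bm a\,\dd\bm c .
\end{align*}
The second line is obtained by multiplying the identity of Lemma \ref{lem:mix} by $D(\bm y)$ before integrating over $\bm y$. It follows that
\begin{equation}\label{mono}
\frac{\partial}{\partial v}\bigl\{v^{k/2}M(u,v)\bigr\}
=-\frac{v^{-p/2}}2\iint\det\bm J(\bm r^{-1})\,D(\bm r^{-1})\,\psi\,\dd\bm a\,\dd\bm c\le0 .
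\end{equation}
Hence $v^{k/2}M(u,v)\le u^{k/2}M(u,u)=u^{-p/2}$. The left side of \eqref{main} equals $\phi^{n/2}M(u,v)$ with $u=\phi(1-t)$ and $v=\phi(1-\tau)$, so \eqref{main} is proved.

The integrand in \eqref{mono} is continuous and nonnegative. If the model is not a one-way layout, then \eqref{Dr} and Lemma \ref{lem:oneway} show that it is positive somewhere, for every $v\ge u$. The inequality is then strict for $v>u$. For a one-way layout the integrand vanishes, so \eqref{main} is an equality on the open set $\{\tau<t<1\}$. A Laplace transform is determined by its values on an open set, and the last assertion follows.\qed

\subsection{Proofs of Corollaries \ref{cor:tests} and \ref{cor:phi}}\label{app:cor}

Under $\mathcal H_0$ we have
\begin{equation}\label{dom}
\ST\le\phi R\quad(\phi\text{ known}),\qquad \ST\le nR/(R+D)\quad(\phi\text{ unknown}).
\end{equation}
Taking $\tau=0$ in \eqref{main} gives \eqref{mgf}, and Markov's inequality with $1-t=p/s$ gives the tail bound. For \eqref{tail}, put $s=p(1+2z+2z^2)$ with $z=(x/p)^{1/2}$, and use $1+2z+2z^2\le\e^{2z}$.

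For (b), take $1-t=p/s$ and $1-\tau=(n-p)/(n-s)$. Then $\tau\le0\le t<1$, and
\[
tR+\tau D=(s-p)\Bigl(\frac Rs-\frac D{n-s}\Bigr).
\]
This is nonnegative when $nR/(R+D)\ge s$, so Markov's inequality and \eqref{main} give the bound.

For (c), take $p$ groups of sizes $n_1,\ldots,n_p$, with $\eta_l=\theta_j$ and sample mean $\bar y_j$ in group $j$. Let $\bm\beta$ be a linear reparameterization whose first component is $b=\sum_jn_j\theta_j$, and let $\mathcal H_0$ fix the first $q$ components at their true values. In the coordinates $\theta_j$ we have $\widehat\theta_j=1/\bar y_j$ and $\bm J=\diag\{n_j\bar y_j\}$. The null set lies in the hyperplane on which $b$ has its true value. Computing the distance to that hyperplane gives
\[
\ST\ge\frac{(T-\phi b)^2}{T}\ge T-2\phi b,\qquad T=\sum_j\frac{n_j\phi}{\bar y_j}.
\]
The mean $\bar y_j$ is inverse normal with precision $n_j\phi$. Hence $n_j\phi/\bar y_j$ has density $(2\pi z)^{-1/2}\exp\{-(z-n_j\phi\theta_j)^2/(2z)\}$, which tends to the $\chi_1^2$ density as $\phi\to0$. So $T\to\chi_p^2$ in distribution. Since also $\ST\le\phi R\sim\chi_p^2$, the same is true of $\ST$. By Fatou's lemma, \eqref{mgf} is attained in the limit.

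For Corollary \ref{cor:phi}, take $t=0$ and $\tau=-\lambda$ in \eqref{main}. The tail bound follows with $1+\lambda=k/s$. The bound on $\Es(\widehat\phi)$ follows from $1/z=\frac12\int_0^\infty\e^{-\lambda z/2}\dd\lambda$. For the last claim, choose $x\to\infty$ so slowly that $\sqrt{px}+x=o(\sqrt n)$. By \eqref{tail} with $q=p$, and because $\phi(R+D)\sim\chi_n^2$,
\[
\Pr(\phi D\le s_\alpha)\le\Pr(\chi_n^2\le s_\alpha+p+2\sqrt{px}+2x)+\e^{-x}.
\]
Here $s_\alpha+p=n+z_\alpha\sqrt{2n}+o(\sqrt n)$, where $z_\alpha$ is the lower normal quantile. The right side therefore tends to $\alpha$. For a one-way layout the probability equals $\alpha$.

Finally, suppose that the fitted values are constrained to be nonnegative. The estimates become the $\|\cdot\|_J$-projections $\widehat{\bm\beta}_+$ and $\widetilde{\bm\beta}_+$ of $\widehat{\bm\beta}$ on the constraint set and on its intersection with the null set. Put $R_+=\|\widehat{\bm\beta}-\widetilde{\bm\beta}_+\|_J^2$, so that $R_+\le R$ under $\mathcal H_0$. Projection on a closed convex set is nonexpansive, and hence
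\[
(\widehat{\bm\beta}-\widetilde{\bm\beta}_+)^\top\bm J(\widehat{\bm\beta}_+-\widetilde{\bm\beta}_+)\le R_+ .
\]
The gradient statistic is the left side multiplied by $\phi$ or by $n/(D+R_+)$, so \eqref{dom} still holds. The deviance can only increase, and it is unchanged in a one-way layout. This proves the remark in Section \ref{sec:model}.\qed

\subsection{Proof of Theorem \ref{thm:class}}

Let $V(\mu)$ be the variance function, equal to $1$, $\mu^2$ or $\mu^3$. With only an intercept, $\ST=n\phi\,g(\bar y,\mu)$, where
\[
g(y,\mu)=\frac{(y-\mu)\{d(y)-d(\mu)\}}{V(\mu)d'(\mu)}.
\]
In each of the three families, $\bar y$ has density
\[
c_nV(y)^{-1/2}\exp\{-n\phi\Delta(y,\mu)/2\},\qquad \Delta(y,\mu)=2\int_\mu^y\frac{y-s}{V(s)}\dd s,
\]
where $c_n\sim\{n\phi/(2\pi)\}^{1/2}$. Suppose that $g(y_0,\mu)>\Delta(y_0,\mu)$ for some $y_0$. Then, for some $t<1$, $tg-\Delta$ is bounded below by a positive constant near $y_0$, and $\Es(\e^{t\ST/2})\to\infty$. So the hypothesis forces $g\le\Delta$ everywhere.

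As $h\to0$,
\[
g(\mu+h,\mu)-\Delta(\mu+h,\mu)=\frac{h^3}{V(\mu)}\Bigl\{\frac{d''(\mu)}{2d'(\mu)}+\frac{V'(\mu)}{3V(\mu)}\Bigr\}+o(h^3).
\]
Since $h$ takes both signs, the term in braces vanishes, and $d'$ is proportional to $V^{-2/3}$. Up to an affine transformation, $d(\mu)$ is then $\mu$ for the normal model, $\mu^{-1/3}$ for the gamma model and $\mu^{-1}$ for the inverse normal model. In the gamma case, with $x=y/\mu$, we have $g=3(x-1)(1-x^{-1/3})$ and $\Delta=2(x-1-\log x)$. Thus $g>\Delta$ for large $x$, and this case is excluded.

Conversely, $\ST\sim\chi_p^2$ in the normal linear model, and Corollary \ref{cor:tests} covers the inverse normal model. An affine transformation of the link only rescales $\bm X$ and introduces an offset.\qed

\subsection{Proof of Theorem \ref{thm:bartlett}}

The vector $\bm r$ of the theorem is \eqref{r} with $\rho=0$. By \eqref{collect}, the joint density of $(\bm y,\bm a,\bm c)$ with respect to $\nu(\dd\bm y)\,\dd\bm a\,\dd\bm c$ is $\phi^{n/2}\det\bm J(\bm y)\,\e^{-\phi Q(\bm y,\bm r)/2}\psi(\bm a,\bm c)$, with $u=v=\phi$. So, given $(\bm a,\bm c)$, the vector $\bm y$ has the reweighted law of Lemma \ref{lem:det}. Averaging \eqref{ED} gives $\delta=\phi\Es\{D(\bm r^{-1})\}$, which is \eqref{delta}.

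(a) Averaging the first identity in \eqref{moments} and using $\Es(1/y_l)=\eta_l+1/\phi$, we get $\Es(r_l-\eta_l)=\Es(\omega_l)/\phi$. The two identities in \eqref{moments} also give
\[
\Es\Bigl\{\frac{\phi(\eta_ly_l-1)^2}{y_l}\Bigm|\bm a,\bm c\Bigr\}
=1+\frac{\phi(r_l-\eta_l)^2}{r_l}-\omega_l\Bigl(1-\frac{\eta_l^2}{r_l^2}\Bigr).
\]
The left side has mean one. Since $r_l\ge\eta_l$ and $0\le\omega_l\le1$,
\[
\phi\,\Es\frac{(r_l-\eta_l)^2}{r_l}=\Es\Bigl\{\omega_l\Bigl(1-\frac{\eta_l^2}{r_l^2}\Bigr)\Bigr\}
\le\frac{2\Es(r_l-\eta_l)}{\eta_l}\le2\kappa\Es(\omega_l).
\]
Take $\bm\gamma=\bm 0$ in \eqref{delta} and sum over $l$.

(b) Put $s_l=\phi\mu_l\{(\bm x_l^\top\bm a)^2+(\bm x_l^\top\bm c)^2\}/2$. Then $\phi(r_l-\eta_l)=2\eta_ls_l/(r_l+\eta_l)$, and so
\begin{equation}\label{scaled}
\phi^2D(\bm r^{-1})=\min_{\bm\gamma}\sum_l\frac1{r_l}\Bigl(\frac{2\eta_ls_l}{r_l+\eta_l}-\bm x_l^\top\bm\gamma\Bigr)^2\le\sum_l\mu_ls_l^2 .
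\end{equation}
Given $\bm y$, the variable $s_l$ is exponential with mean $\sigma_l=\mu_l\bm x_l^\top\bm J^{-1}\bm x_l$. We have $\mu_l^{1/2}\bm x_l=\sum_mh_{lm}\mu_m^{1/2}\bm x_m$, and $\bm X\bm J^{-1}\bm X^\top\le\diag\{1/y_m\}$ in the semidefinite order. Hence
\[
\sigma_l\le\sum_mh_{lm}^2\frac{\mu_m}{y_m},\qquad\text{where }\sum_mh_{lm}^2=h_{ll}.
\]
By Minkowski's inequality, $\Es(s_l^j)\le j!\,h_{ll}^j\max_m\Es\{(\mu_m/y_m)^j\}$. The case $j=2$ and \eqref{scaled} give the stated bound. The case $j=4$ shows that the variables in \eqref{scaled} are uniformly integrable for $\phi\ge1$.

As $\phi\to\infty$, $\bm y\to\bm\mu$ and $\bm r\to\bm\eta$ in probability. Also $\bm s$ converges in distribution to $(\bm\xi^2+\bm\zeta^2)/2$, where $\bm\xi$ and $\bm\zeta$ are independent $N_n(\bm 0,\bm H)$ vectors. Therefore
\begin{equation}\label{limit}
\phi\delta\to\Es\|(\bm I-\bm H)\bm f\|^2,\qquad f_l=\mu_l^{1/2}(\xi_l^2+\zeta_l^2)/2 .
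\end{equation}
Since $\Es(f_lf_m)=(\mu_l\mu_m)^{1/2}(h_{ll}h_{mm}+h_{lm}^2)$, the limit is $\epsilon(\bm X)$.

(c) The pair $(\bm a,\bm c)$ has a positive density. By continuity, $\delta=0$ is therefore equivalent to condition (ii) of Lemma \ref{lem:oneway}. By \eqref{limit}, $\epsilon(\bm X)\ge0$, with equality if and only if $\bm f\in\bm W^{1/2}\mathcal L$ for all $\bm\xi,\bm\zeta\in\bm W^{1/2}\mathcal L$. Writing $\bm\xi=\bm W^{1/2}\bm z$, we see that this is condition (iii).\qed

\subsection{Proof of Corollary \ref{cor:mean}}

Let $D_0=R_0+D$ be the deviance of the null model, and let $m=n-p+q$. We have $\phi D_0\sim\chi_m^2$, by Theorem \ref{thm:main} if $q<p$, and because $D_0=R+D$ if $q=p$. Hence $\Es(\phi R_0)=m-(n-p+\delta)=q-\delta$. With Theorem \ref{thm:bartlett}(c), this settles the case of known $\phi$.

For unknown $\phi$, let $G_j$ be the groups of the null model, of which there are none if $q=p$. Put $A_j=\sum_{l\in G_j}\eta_l^2y_l$ and $b_j=\sum_{l\in G_j}\eta_l$. Then $Q(\bm y,\bm\eta)-D_0=\sum_j(A_j-b_j)^2/A_j$. For $v>\phi$, tilt the law of $\bm y$ by $\exp\{-(v-\phi)D_0/2\}$. The tilted density with respect to $\nu$ is proportional to
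\[
\exp\Bigl\{-\frac v2Q(\bm y,\bm\eta)+\frac{v-\phi}2\sum_jA_j\Bigr\}\prod_j\exp\Bigl\{\frac{(v-\phi)b_j^2}{2A_j}\Bigr\}.
\]
Expanding in powers of $1/A_j$ shows that the $j$th factor of the product is a positive mixture of the functions $\e^{-\lambda_jA_j/2}$, $\lambda_j\ge0$. The tilted law is thus a mixture of laws $P_{\bm r,v}$, where $r_l=\eta_l\{(\phi+\lambda_j)/v\}^{1/2}$ on $G_j$ and $r_l=\eta_l$ elsewhere. Each of these belongs to the null model with precision $v$, and so gives $R_0$ a mean of at most $q/v$. Consequently
\[
\Es\bigl\{R_0\e^{-(v-\phi)D_0/2}\bigr\}\le\frac qv\Bigl(\frac\phi v\Bigr)^{m/2},
\]
with equality if and only if the full model is a one-way layout. Integrating over $v>\phi$ gives $2\Es(R_0/D_0)\le2q/m$. Since $\ST=nR_0/D_0$, the proof is complete.\qed

\begin{thebibliography}{99}\small

\bibitem[Agrawal(2020)]{Agrawal2020}
Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory} 66, 6297--6302.

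\bibitem[Babu and Chaubey(1996)]{BabuChaubey1996}
Babu, G.J., Chaubey, Y.P. (1996). Asymptotics and bootstrap for inverse Gaussian regression. \emph{Annals of the Institute of Statistical Mathematics} 48, 75--88.

\bibitem[Chardon et al.(2026)]{CPZ2026}
Chardon, H., Pathak, R., Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

\bibitem[Cordeiro(1983)]{Cordeiro1983}
Cordeiro, G.M. (1983). Improved likelihood ratio statistics for generalized linear models. \emph{Journal of the Royal Statistical Society B} 45, 404--413.

\bibitem[Cordeiro et al.(1993)]{CFP1993}
Cordeiro, G.M., Ferrari, S.L.P., Paula, G.A. (1993). Improved score tests for generalized linear models. \emph{Journal of the Royal Statistical Society B} 55, 661--674.

\bibitem[de la Pe\~na et al.(2009)]{dlPLS2009}
de la Pe\~na, V.H., Lai, T.L., Shao, Q.-M. (2009). \emph{Self-Normalized Processes}. Springer, Berlin.

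\bibitem[Derezi\'nski et al.(2020)]{DLM2020}
Derezi\'nski, M., Liang, F., Mahoney, M.W. (2020). Exact expressions for double descent and implicit regularization via surrogate random design. \emph{Advances in Neural Information Processing Systems} 33. arXiv:1912.04533.

\bibitem[Derezi\'nski and Warmuth(2018)]{DW2018}
Derezi\'nski, M., Warmuth, M.K. (2018). Reverse iterative volume sampling for linear regression. \emph{Journal of Machine Learning Research} 19. arXiv:1806.01969.

\bibitem[Drton and Xiao(2016)]{DrtonXiao2016}
Drton, M., Xiao, H. (2016). Wald tests of singular hypotheses. \emph{Bernoulli} 22, 38--59.

\bibitem[Folks and Chhikara(1978)]{FolksChhikara1978}
Folks, J.L., Chhikara, R.S. (1978). The inverse Gaussian distribution and its statistical application: a review. \emph{Journal of the Royal Statistical Society B} 40, 263--289.

\bibitem[Fries and Bhattacharyya(1983)]{FriesBhattacharyya1983}
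Fries, A., Bhattacharyya, G.K. (1983). Analysis of two-factor experiments under an inverse Gaussian model. \emph{Journal of the American Statistical Association} 78, 820--826.

\bibitem[Harremo\"es(2016)]{Harremoes2016}
Harremo\"es, P. (2016). Bounds on tail probabilities in exponential families. arXiv:1601.05179.

\bibitem[Spokoiny(2012)]{Spokoiny2012}
Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Annals of Statistics} 40, 2877--2909.

\bibitem[Terrell(2002)]{Terrell2002}
Terrell, G.R. (2002). The gradient statistic. \emph{Computing Science and Statistics} 34, 206--215.

\bibitem[Tweedie(1957)]{Tweedie1957}
Tweedie, M.C.K. (1957). Statistical properties of inverse Gaussian distributions. I. \emph{Annals of Mathematical Statistics} 28, 362--377.

\bibitem[Vargas et al.(2013)]{VFL2013}
Vargas, T.M., Ferrari, S.L.P., Lemonte, A.J. (2013). Gradient statistic: higher-order asymptotics and Bartlett-type correction. \emph{Electronic Journal of Statistics} 7, 43--61.

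\bibitem[Vargas et al.(2014)]{VFL2014}
Vargas, T.M., Ferrari, S.L.P., Lemonte, A.J. (2014). Improved likelihood inference in generalized linear models. \emph{Computational Statistics and Data Analysis} 74, 110--124. Section numbers and notation refer to arXiv:1308.3467.

\bibitem[Whitmore(1983)]{Whitmore1983}
Whitmore, G.A. (1983). A regression method for censored inverse-Gaussian data. \emph{Canadian Journal of Statistics} 11, 305--315.

\end{thebibliography}

\end{document}
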